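# Exact Posterior Rates for Cholesky Priors in Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors on the Cholesky factor of a precision matrix are used to learn undirected graphs, either from Gaussian data or, in the nonparanormal model, from ranks. Their high-dimensional theory assumes that the factor is sparse, which sparsity of the graph does not imply. We determine what these priors achieve when only the graph is sparse. With $n$ observations, polynomially many variables $p$, degree $d$ and condition number $\kappa$, the worst-case posterior error per variable is $\min(p/n,n^{-\gamma})$ up to logarithms, for an explicit $\gamma(d,\kappa)<1$. Rank-based estimators attain $(\log p)/n$. The lower bound holds for every prior that gives independent symmetric signs to the off-diagonal entries of the factor, under any ordering or prior on orderings, even if the graph is known. The horseshoe prior, restricted to a bounded set, attains the rate in every ordering for the Gaussian likelihood and in almost every ordering for the exact rank-likelihood. We also show that, in high dimension, these sign-symmetric priors become inconsistent once the degree grows like any power of $n$. This threshold is sharp for the Gaussian likelihood.

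## 1. Introduction

In a Gaussian graphical model, the edges are the nonzero off-diagonal entries of the precision matrix $\Omega$. The nonparanormal model (Liu et al., 2009) keeps this interpretation while allowing each variable to undergo an unknown increasing transformation. The transformations can be eliminated by using only the ranks, whose distribution gives the rank-likelihood (Hoff, 2007; Hoff et al., 2014).

For a sparse, well-conditioned $\Omega$, little accuracy is lost in this way. When the degree is bounded, rank-based estimators have squared Frobenius error of order $(\log p)/n$ per variable (Liu et al., 2012; Xue and Zou, 2012). For Gaussian data with $p$ smaller than $n$, priors placed directly on the entries of $\Omega$ give this rate as well (Banerjee and Ghosal, 2015; Sagar et al., 2021).

It is computationally attractive to write $\Omega=LL^T$ and put the prior on the triangular factor $L$. Positive definiteness is then automatic, and the model splits into regressions. Mulgrave and Ghosal (2018) combined a horseshoe prior on $L$ with the rank-likelihood. They proved consistency in fixed dimension outside a Lebesgue null set, which leaves open both sparse truths and growing dimension. High-dimensional rates for Cholesky priors are given by Cao et al. (2019) and Lee et al. (2019) for Gaussian data, and by Nazari and Arashi (2026) for ranks. These results assume that $L$ is sparse in a known ordering.

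That assumption differs from sparsity of the graph, because elimination creates new nonzero entries, known as fill-in. Some sparse graphs have quadratic fill-in under every ordering (Lipton et al., 1979). On the other hand, fill-in entries can be very small, and good sparse approximate factors exist for graph Laplacians (Kyng and Sachdeva, 2016) and for many spatial models (Schäfer et al., 2021). Counting nonzero entries therefore does not tell us whether a Cholesky prior can learn a sparse undirected model, or how fast.

We answer both questions. For degree $d\ge3$ and condition number $\kappa>1$, put

$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 
\gamma=\frac{\log q^{-2}}{\log q^{-2}+\log(d-1)},\qquad 
\varepsilon_n^2=\min\Big\{\frac pn,\;n^{-\gamma}\Big\}.
$$

Up to logarithms, no prior with independent symmetric signs on $L$ has worst-case posterior error below $\varepsilon_n^2$ (Theorem 4.3), and the horseshoe prior attains this error (Theorem 5.3). When $\kappa=9$, the exponents for $d=3,5,17$ are $2/3,1/2,1/3$. For $p\le n^{1-\gamma}$, the worst-case rate is that of the unregularized sample covariance matrix.

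The polynomial approximation below follows Demko et al. (1984), and the comparison of prior masses follows Castillo (2008). The main new ingredients are a sharp bound, valid in every ordering, on the total squared size of the small Cholesky entries, a sign-change argument that needs no formula for the likelihood, and operator-norm control of the factor under a random ordering.

Section 2 sets out the model and the priors, and Section 3 studies fill-in. Section 4 gives the posterior lower bound and Section 5 the matching upper bound. Section 6 treats growing degree.

## 2. Model and Prior

### 2.1. Likelihoods and Loss

Let $Y_1,\dots,Y_n$ be independent $\mathrm N_p(0,\Omega_0^{-1})$ vectors. Under the *Gaussian likelihood* they are observed. Under the *rank-likelihood*, only the ranks within each variable are observed. Write $P_\Omega$ for the law of the data in either case and $\mathrm E_0$ for expectation under the truth.

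We assume $n^a\le p\le n^{1/a}$ for a fixed $a\in(0,1/2)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf I$ is the identity, and $c,C$ are positive constants that do not depend on $n$, $p$, $\Omega_0$ or the ordering.

Let $\mathcal G(d,q)$ consist of the symmetric $p\times p$ matrices with at most $d$ nonzero off-diagonal entries per row and with eigenvalues in $[(1-q)^2,(1+q)^2]$. Up to a scalar factor, this is the class with degree at most $d$ and condition number at most $\kappa$. Put $b=d-1$. A ball of integer radius $r$ in the graph has at most $3b^r$ vertices.

Let $\mathrm{KL}(\Omega_0,\Omega)$ be the Kullback–Leibler divergence between the centered normal laws with these precision matrices. The loss is

$$
\ell(\Omega)=\frac1p\inf_D\mathrm{KL}(\Omega_0,D\Omega D).
$$

For the Gaussian likelihood, $D=\mathbf I$. For the rank-likelihood, which does not identify scales, $D$ ranges over the positive diagonal matrices. In both cases, data processing bounds the divergence of $P_{\Omega_0}$ from $P_\Omega$ by $np\,\ell(\Omega)$.

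Given an ordering, label the variables accordingly and write $\Omega_0=L_0L_0^T$ and $\Omega=LL^T$. The factors are lower triangular with positive diagonals, and their columns are $l_j^0$ and $l_j$. With $\psi(x)=x-1-\log x\ge0$,

$$
\mathrm{KL}(\Omega_0,\Omega)=\tfrac12\|L_0^{-1}(L-L_0)\|_F^2+\sum_j\psi(l_{jj}/l^0_{jj}).\tag{1}
$$

Hence $\|L-L_0\|_F^2\le8\,\mathrm{KL}(\Omega_0,\Omega)$. The reverse inequality holds up to a constant when the diagonal of $L$ is bounded below.

### 2.2. Priors on the Cholesky Factor

A *Cholesky prior* is a probability distribution on pairs consisting of an ordering and a factor $L$. We call it *sign-symmetric* if, given the ordering and the absolute values of all entries, the signs of the nonzero off-diagonal entries are independent and uniform.

This class contains all mixtures of priors with independent centered normal coefficients. Examples are global–local shrinkage priors, spike-and-slab priors with such slabs, and Wishart and DAG-Wishart priors with diagonal scale matrix. Any prior on the directed graph or on the ordering is allowed.

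The horseshoe prior of Mulgrave and Ghosal (2018) can be written as

$$
l_{kj}=\frac{c_0\lambda_j}{p\sqrt k}\,\xi_{kj}\quad(k>j).\tag{2}
$$

Here $c_0$ is fixed, the $\lambda_j$ are standard half-Cauchy, the $\xi_{kj}$ are standard horseshoe variables, the $l_{jj}^2$ have a fixed gamma law, and all are independent. By Theorem 1 of Carvalho et al. (2010), $\xi$ has density at least $c\min(1,x^{-2})$, and $\Pr(|\xi|>x)\asymp\min(1,1/x)$.

For the upper bounds, fix $K>(1-q)^{-2}$ and restrict (2) in one of two ways:

- $\Pi_{\rm col}$ conditions on $\|l_j\|^2\le K$ and $l_{jj}^2\ge1/K$ for all $j$. It is sign-symmetric.
- $\Pi_{\rm sp}$ conditions on the eigenvalues of $\Omega$ lying in $[1/K,K]$.

Neither prior uses $d$, and they use $q$ only through the condition on $K$.

## 3. Fill-In of the Cholesky Factor

### 3.1. Sparse Approximation

For $\Omega_0\in\mathcal G(d,q)$, write $\Omega_0=M(q)$, where $M(w)=(1+w^2)\mathbf I-2wZ$ and $Z$ is symmetric with $\|Z\|\le1$. A principal submatrix $M_{II}(w)$ is normal, with eigenvalues of the form $(1-we^{\mathrm i\varphi})(1-we^{-\mathrm i\varphi})$. Thus, for complex $|w|<1$,

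$$
\|M_{II}(w)^{-1}\|\le(1-|w|)^{-2},\qquad M_{II}(w)^{-1}=\sum_{i\ge0}w^iU_i(Z_{II}).\tag{3}
$$

Here $U_i$ is the Chebyshev polynomial of the second kind, so $\|U_i(Z_{II})\|\le i+1$. Inverses of submatrices are padded with zeros throughout.

Let $v_j(w)=M_{II}(w)^{-1}e_j$ for $I=\{1,\dots,j\}$, and let $V(w)=\sum_iw^iV_i$ have columns $v_j(w)$. Since $v_j(q)=L_0^{-T}e_j/l^0_{jj}$,

$$
l_j^0=l_{jj}^0\,\Omega_0v_j(q).\tag{4}
$$

Define $L^{(r)}$ as the lower triangular part of $\Omega_0\big(\sum_{i<r}q^iV_i\big)\operatorname{diag}(l^0_{jj})$.

**Lemma 3.1.** *Let $\Omega_0\in\mathcal G(d,q)$.*

*(a) In every ordering and for every integer $r\ge1$, each column of $L^{(r)}$ has at most $3b^r$ nonzero entries and is within $Crq^r$ of the corresponding column of $L_0$. Here $C$ depends only on $q$.*

*(b) For fixed $d$ and large $p$, there is a set of orderings, called regular, in which $\|L^{(r)}-L_0\|\le e^{-cr}\log^Cp$ for all $r$. It contains a fraction at least $1-1/p$ of the orderings, and all of them if $\gamma>1/2$.*

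*Proof.* Column $j$ of $V_i$ has norm at most $i+1$ and is supported within graph distance $i$ of $j$. Together with (4), this gives (a).

For (b), note that entrywise multiplication by a zero–one matrix whose rows are indicators of intervals increases the operator norm by a factor of at most $C\log p$ (cf. Kwapień and Pełczyński, 1970). Indeed, splitting the intervals into dyadic pieces gives $O(\log p)$ patterns, each made of rectangles with disjoint rows and disjoint columns. Therefore

$$
\|L^{(r)}-L_0\|\le C\log p\sum_{i\ge r}q^i\|V_i\|.
$$

Each row of $V_i$ has at most $3b^i$ nonzero entries, so Cauchy–Schwarz gives $\|V_i\|\le(i+1)(3b^i)^{1/2}$. This suffices if $q\sqrt b<1$, that is, if $\gamma>1/2$.

In general, fix $q<q_1<q_2<1$. By Cauchy's estimate, it is enough to show that $\|V(w)\|\le\log^Cp$ on $|w|=q_1$.

Let $i_0=\lceil C_1\log\log p\rceil$ and $n_0=3b^{i_0}$. Call two vertices close if their distance is at most $i_0$. Cut the ordering into $O(n_0)$ consecutive blocks of size at most $p/(e^2n_0)$, and split each block into clusters connected under closeness. There are at most $p(en_0)^m$ connected sets of size $m$. Under a uniform ordering, each lies in a given block with probability at most $(e^2n_0)^{-m}$. Hence, with probability at least $1-1/p$, all clusters have size at most $m=\lceil3\log p\rceil$. Fix such an ordering.

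For a block $J$ with predecessor set $I$, let $S=M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ}$. By (3), $S$ and the inverses of all its principal submatrices are bounded on $|w|\le q_2$. Write $S=S^0+E$, where $S^0$ keeps the entries within clusters. The coefficient of $w^i$ in $S$ vanishes between vertices at distance greater than $i$, so $E$ vanishes to order $i_0$ at zero. For large $C_1$, Schwarz's lemma gives

$$
\|E\|\le C(q_1/q_2)^{i_0}\le\log^{-3}p\qquad(|w|=q_1).
$$

Let $\mathcal Q$ be the linear map that multiplies column $j$ of a $J\times J$ matrix by $(S^0_{\le j})^{-1}$. For $u\le m$, let $Q_u$ be block diagonal, holding in each cluster the inverse of its leading $u\times u$ submatrix, or zero if the cluster is smaller. Then

$$
\mathcal Q(\Lambda)=\sum_{u=1}^mB_u\circ(Q_u\Lambda),
$$

where $(B_u)_{kj}$ indicates that the cluster of $k$ has exactly $u$ members up to $j$. The rows of $B_u$ are indicators of intervals, so $\|\mathcal Q\|\le C\log^2p$.

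Block elimination gives $V_{JJ}=\mathcal Q(\mathbf I-EV_{JJ})$ and $V_{IJ}=-M_{II}^{-1}M_{IJ}V_{JJ}$. Both matrices therefore have norm at most $C\log^2p$. Summing over the $O(n_0)$ blocks completes the proof. $\square$

### 3.2. Lower Bound for Every Ordering

Lemma 3.1 allows about $b^r$ entries per column, each of squared size $(q^2/b)^r$. The next result shows that this worst case occurs, up to powers of $r$, in all orderings at once.

**Theorem 3.2.** *Let $Q\subset(0,1)$ be compact. There is $K_0=K_0(Q)$ with the following property. For $q\in Q$, $d\ge3$, real $r\ge K_0$ and $p\ge b^{\,r+K_0\log r}$, there is $\Omega_0\in\mathcal G(d,q)$ such that, in every ordering,*

$$
\sum_{k>j}(l^0_{kj})^2\,\mathbb 1\big\{(l^0_{kj})^2\le(q^2/b)^r\big\}\ge p\,q^{2r}r^{-K_0}.
$$

*Proof.* Constants in this proof depend only on $Q$. We may take $p$ even, adding an isolated vertex otherwise. Let $m=\lceil C_1\log r\rceil$, let $s$ be the even integer in $[r+3m,r+3m+2)$, and let $h=s+\lceil C_2\log r\rceil$. We choose $C_1$, $C_2$ and $K_0$ large, in that order. In particular, $h\le2r$.

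*Step 1: the matrix.* Join two sets of $p/2$ vertices by $d$ independent uniform perfect matchings, keeping parallel edges. A *walk* will mean a non-backtracking walk. There are $pdb^{u-1}$ walks of length $u\ge1$. Call a walk of length at most $h$ *solitary* if no other walk of length at most $h$, including the empty walk, has the same start and end. We claim that some realization $G$ has the following properties.

1. Apart from the simple eigenvalues $\pm d$, all adjacency eigenvalues have modulus at most $0.99d$.
2. For each $u\le h$, the fraction of walks of length $u$ that are not solitary is at most $Ch^3b^h/p$.

On the complement of the constants, the norm of a sum of three independent uniform permutation matrices tends to $2\sqrt2$ in probability (Bordenave and Collins, 2019). Form $\lfloor d/3\rfloor\ge d/5$ disjoint triples of matchings. By Markov's inequality, with probability at least $0.8$, at least half of them have norm at most $2.9$. This implies property 1.

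For property 2, code a walk from a given vertex by the sequence of matchings that it uses. If two distinct codes of length at most $h$ lead to the same vertex, cancellation gives a nonempty code of length at most $2h$ whose walk is closed. Expose this walk one edge at a time. Until it first revisits a vertex, each new endpoint is uniform among at least $p/2-2h$ vertices. It is therefore closed with probability at most $Ch^2/p$. Sum over the at most $3b^h$ competing codes and over $u$. Markov's inequality gives property 2 with probability at least $1/2$, which proves the claim.

Every connected bipartite $d$-regular multigraph has a signing of its edges whose signed adjacency matrix satisfies $\|A\|\le2\sqrt b$ (Marcus et al., 2015; for multigraphs, Hall et al., 2018, Corollary 1.3). With this signing of $G$, set

$$
\Omega_0=(1+q^2)\mathbf I-\vartheta A,\qquad\vartheta=q/\sqrt b.
$$

Then $\Omega_0\in\mathcal G(d,q)$. Let $\tilde\Omega$ be its lift to the $d$-regular tree covering $G$. Every signing of this tree has adjacency norm $2\sqrt b$, so $\tilde\Omega$ obeys the same spectral bounds, and (3) applies to it.

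*Step 2: decay along the tree.* Fix any ordering. Let $T$ consist of its last $\lceil p/r^3\rceil$ vertices, and put $\delta=|T|/p\asymp r^{-3}$.

For a vertex set $I$ and a directed edge $e$, lift $e$ to the tree and consider the branch on the side of its head. Restrict $\tilde\Omega$ to the vertices of this branch that lie above $I$. Let $g_e^I$ be the diagonal entry of the inverse at the head, with $g_e^I=0$ if the head is not in $I$. When the head is in $I$, the Schur complement formula gives the usual tree recursion

$$
\frac1{g_e^I}=1+\frac{q^2}b\sum_{e'}(1-g_{e'}^I),\tag{5}
$$

where $e'$ runs over the $b$ continuations of $e$.

For a positive definite operator $H$, we have $(H^{-1})_{xx}=\sup_f\{2f(x)-f^THf\}$. Hence $g_e^I$ increases with $I$ and is the limit of its values on branches of finite depth. Induction in (5) then gives $0\le g_e^I\le1$.

Write $g_e=g_e^{T^c}$. By (5),

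$$
1-g_e\le\mathbb 1\{\operatorname{head}(e)\in T\}+\frac{q^2}b\sum_{e'}(1-g_{e'}).
$$

Each directed edge continues exactly $b$ others, so the average of $1-g_e$ is at most $\delta/(1-q^2)$. Let $T'$ consist of $T$ and the vertices at which the average of $1-g_e$ over outgoing edges exceeds $1/r$. Then $|T'|\le Cp/r^2$, and (5) yields

$$
g_e\ge\tfrac12\ \text{ if }\operatorname{head}(e)\notin T,\qquad g_e\ge(1+2/r)^{-1}\ \text{ if }\operatorname{head}(e)\notin T'.\tag{6}
$$

*Step 3: many walks join two late vertices through early ones.* Let $N_i$ be the transition matrix of a uniform walk of length $i$. As in Alon et al. (2007), $bN_{i+1}=dN_1N_i-N_{i-1}$. For $|x|\le0.99$, both roots of $bz^2-dxz+1$ have modulus at most $0.99$. Indeed, nonreal roots have modulus $b^{-1/2}$. A real root satisfies $d|x|=b|z|+1/|z|$, which forces $|z|<1$ and then $|z|\le|x|$. Thus $N_i$ has norm at most $C(0.995)^i$ off the two trivial eigenvectors.

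Consequently $N_i\mathbb 1_T$, which takes values in $[0,1]$, is the sum of a function bounded by $2\delta$ and a function with root mean square at most $C(0.995)^i$.

Let $x_0,\dots,x_s$ be a uniform walk. Since $s$ is even,

$$
\Pr(x_0,x_s\in T)\ge\delta^2-C(0.995)^s.
$$

Given $x_i$, the two parts of the walk are independent walks conditioned to have different first edges, an event of probability $b/d\ge2/3$. For $m\le i\le s-m$, it follows that

$$
\Pr(x_0,x_s\in T,\ x_i\in T')\le6\delta^2|T'|/p+C(0.995)^m.
$$

So, with probability at least $\delta^2/2$, both ends lie in $T$ and the walk avoids $T'$ during $[m,s-m]$. Cut such a walk at its last visit to $T$ before time $m$ and its first visit after time $s-m$. The resulting segment is *good*: its ends lie in $T$, its interior avoids $T$, and at most $2m$ of its interior positions lie in $T'$.

There are $m^2$ possible pairs of cuts, and each fixed segment of a uniform walk is uniform. Hence, for some $u\in[s-2m,s]$, a fraction at least $\delta^2/(2m^2)$ of the walks of length $u$ are good. By property 2 and the choice of $K_0$, at least half of these are solitary. Both properties survive reversal. We obtain a set $\mathcal P$ of distinct pairs $j<k$, each joined by a good solitary walk of length $u$, with

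$$
|\mathcal P|\ge pb^u\delta^2/(8m^2).
$$

*Step 4: the entries at these pairs.* Fix a lift $\tilde j$ of each vertex $j$. For $(j,k)\in\mathcal P$, lift the walk, with edges $f_1,\dots,f_u$, to a path from $\tilde j$ to $\tilde k$. Let $I=\{1,\dots,j\}$, which contains $T^c$. Let $\tilde v_j$ be the column at $\tilde j$ of the inverse of $\tilde\Omega$ restricted to the vertices above $I$, and put $z_{kj}=(\tilde\Omega\tilde v_j)(\tilde k)$.

For $i<u$, solving the equation for $\tilde v_j$ on the branch at $f_i$ shows that $|\tilde v_j|$ is multiplied by $\vartheta g^I_{f_i}$ along that edge. Also, $\tilde v_j$ vanishes at $\tilde k$ and beyond it. Hence

$$
|z_{kj}|=\tilde v_j(\tilde j)\,\vartheta^u\prod_{i=1}^{u-1}g^I_{f_i}.
$$

We have $\tilde v_j(\tilde j)\asymp1$ and $g_{f_i}\le g^I_{f_i}\le1$, so (6) gives

$$
c4^{-m}\vartheta^u\le|z_{kj}|\le C\vartheta^u.\tag{7}
$$

Now truncate the series (3) before degree $h$ in both $\Omega_0v_j(q)$ and $\tilde\Omega\tilde v_j$. Each vector changes by at most $Chq^h$ in norm. Summation over the fibers of the covering commutes with the operators involved, so it maps the second truncated vector to the first. The second is supported within distance $h$ of $\tilde j$. Because the walk is solitary, $\tilde k$ is the only point of this ball above $k$. The truncated vectors thus agree at $k$ and $\tilde k$, and (4) gives

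$$
\sum_{\mathcal P}(l^0_{kj}/l^0_{jj}-z_{kj})^2\le Cph^2q^{2h}.
$$

By (7), the discrepancy exceeds $|z_{kj}|/2$ for at most $Cpb^uh^216^mq^{2(h-u)}$ pairs. For large $C_2$, this is at most $|\mathcal P|/2$.

For the remaining pairs, $l^0_{kj}$ satisfies (7) with other constants, since $l^0_{jj}\asymp1$. As $u\ge r+m$, these entries have modulus at most $\vartheta^r$. Their squares sum to at least

$$
cp\,\delta^2m^{-2}16^{-m}q^{2u}\ge p\,q^{2r}r^{-K_0}.\qquad\square
$$

## 4. Posterior Lower Bound

We use the following version of a standard inequality (Ghosal and van der Vaart, 2017, Chapter 8).

**Lemma 4.1.** *Let $\Pi$ be a finite prior measure. Suppose that $\Pi(\mathcal B)>0$ and that the divergence of $P_{\Omega_0}$ from $P_\Omega$ is at most $y$ on $\mathcal B$, where $y\ge1$. For any set $\mathcal A$, test $\phi$ and $x\ge1$,*

$$
\mathrm E_0\Pi(\mathcal A\mid\text{data})\le\frac2x+\mathrm E_0\phi+\frac{e^{xy}}{\Pi(\mathcal B)}\int_{\mathcal A}\mathrm E_\Omega(1-\phi)\,d\Pi .
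$$

*Proof.* On $\mathcal B$, $\mathrm E_0\log^+(dP_{\Omega_0}/dP_\Omega)\le y+1\le2y$. By Jensen's and Markov's inequalities, $\int(dP_\Omega/dP_{\Omega_0})\,d\Pi\ge\Pi(\mathcal B)e^{-xy}$ outside an event of probability $2/x$. Insert this in Bayes' formula and apply Fubini's theorem to the numerator. $\square$

The next lemma expresses the obstruction. An accurate factor must get most signs of the small entries right. This is very unlikely under the prior, while getting them wrong costs little likelihood.

**Lemma 4.2.** *Let $\Omega_0\in\mathcal G(d,q)$ and $W\ge t^2>0$. Suppose that, in every ordering, the off-diagonal entries of $L_0$ of modulus at most $t$ have sum of squares at least $W$. Then there is a set $\mathcal B$ on which $p\ell\le C(q)W$ such that every sign-symmetric prior satisfies*

$$
\Pi(p\ell<W/32)\le e^{-W/(8t^2)}\,\Pi(\mathcal B).
$$

*Proof.* For each ordering, choose a set $F$ of these entries whose sum of squares $W_F$ lies in $[W,2W]$. Let $\mathcal A=\{p\ell<W/32\}$. Let $\mathcal B$ consist of everything obtained from a member of $\mathcal A$ by changing signs in $F$, keeping the ordering.

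For $L\in\mathcal A$, choose $D$ with $\mathrm{KL}(\Omega_0,DLL^TD)<W/32$. By (1), $\|DL-L_0\|_F^2\le W/4$. Since $D$ preserves signs,

$$
\Xi:=\sum_F(l^0_{kj})^2\,\mathbb 1\{l_{kj}l^0_{kj}\le0\}\le W_F/4.
$$

Condition on everything except the signs in $F$. Then $\Xi$ is a sum of independent terms, with mean at least $W_F/2$, whose squared ranges sum to at most $t^2W_F$. Hoeffding's inequality bounds the conditional probability of $\mathcal A$ by $e^{-W/(8t^2)}$. The event $\mathcal B$ contains $\mathcal A$ and is determined by the conditioning, which proves the inequality.

If $L'$ arises from $L$ by such sign changes, then $\|DL'-L_0\|_F\le\|DL-L_0\|_F+2\sqrt{W_F}$, and the diagonal is unchanged. Formula (1) gives $p\ell\le C(q)W$ on $\mathcal B$. $\square$

**Theorem 4.3.** *Fix $d\ge3$ and $q\in(0,1)$. There are a constant $C$ and a sequence $\Omega_0\in\mathcal G(d,q)$ such that, for both the Gaussian likelihood and the rank-likelihood,*

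$$
\sup_{\Pi\ \text{sign-symmetric}}\mathrm E_0\,\Pi\big(\ell\le\varepsilon_n^2\log^{-C}n\ \big|\ \text{data}\big)\to0.
$$

*Proof.* Suppose that Lemma 4.2 applies with $t^2\le1/(n\log^2n)$ and $nW\ge1$. Lemma 4.1, with $\phi=0$ and $x=\log n$, gives

$$
\mathrm E_0\Pi(p\ell<W/32\mid\text{data})\le\frac2{\log n}+\exp\Big\{CnW\log n-\frac W{8t^2}\Big\}\to0.\tag{8}
$$

If $\Pi(\mathcal B)=0$, the left side is zero.

Take $t^2=1/(n\log^2n)$, and let $K_0$ correspond to $Q=[\min(q,b^{-2/a}),q]$. Define $r_1,r_2$ by

$$
(q^2/b)^{r_1}=t^2,\qquad b^{\,r_2+K_0\log r_2}=p.
$$

Let $r=\min(r_1,r_2)$, and define $\bar q\le q$ by $(\bar q^2/b)^r=t^2$. If $r=r_1$, then $\bar q=q$. Otherwise $r\ge(a/2)\log_bn$ and $t^2\ge n^{-2}$ for large $n$, so again $\bar q\in Q$.

Theorem 3.2 provides $\Omega_0\in\mathcal G(d,\bar q)\subset\mathcal G(d,q)$ satisfying the hypothesis of Lemma 4.2 with $W=pt^2b^rr^{-K_0}$. Since $b^{r_1}\ge n^{1-\gamma}$ and $b^{r_2}\ge p\log^{-C}n$, we have $W\ge p\varepsilon_n^2\log^{-C}n$. Now apply (8). $\square$

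The truth in Theorem 4.3 is chosen before the prior. The prior may therefore know the graph, the best ordering, and even the absolute value of every entry of $L_0$. What it cannot express is that the signs of the fill-in entries are determined by the few free entries of $\Omega_0$.

For ranks, the lower bound also holds for $x=p^{-1}\|\Psi-\Psi_0\|_F^2$, where $\Psi$ is the inverse correlation matrix. Indeed, the eigenvalues $\mu_i$ of $\Psi_0^{-1}\Psi$ satisfy $\sum(\mu_i-1)^2\le Cpx$ and $\sum\mu_i^{-1}\le Cp$. At most $Cpx$ of them are below $1/2$. Applying Jensen's inequality to their logarithms gives $\ell\le Cx\log(e/x)$ for $x\le1$.

## 5. Posterior Contraction for the Horseshoe Prior

### 5.1. Tests Based on Ranks

Let $\Gamma$ denote the correlation matrix corresponding to $\Omega$. The following proof uses the Gaussian decomposition that Barber and Kolar (2018) applied to sign vectors.

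**Lemma 5.1.** *Consider precision matrices with eigenvalues in $[1/K,K]$. Given two of them, put $\Lambda=\Gamma_1-\Gamma_0$. There is a rank test of $\Gamma_0$ against $\{\|\Gamma-\Gamma_1\|_F\le c\|\Lambda\|_F\}$ with both error probabilities at most $2e^{-cn\|\Lambda\|_F^2}$.*

*Proof.* The vectors $\sigma_i=\operatorname{sign}(Y_{2i}-Y_{2i-1})$ are functions of the ranks. The eigenvalues of $\Gamma$ lie in $[K^{-2},K^2]$. The concatenation $\sigma$ of the $\sigma_i$ therefore has the law of $\operatorname{sign}(Y'+Y''/K)$, where $Y''$ is standard normal and $Y'$ is an independent centered normal vector with covariance at most $K^2\mathbf I$.

Let $f$ be convex and 1-Lipschitz, and put $F(Y')=\mathrm E\{f(\sigma)\mid Y'\}$. Given $Y'$, the signs are independent, so $f(\sigma)-F(Y')$ is sub-Gaussian with an absolute constant (Talagrand, 1995). Moreover,

$$
\nabla F=K\,\mathrm E\big[Y''\{f(\sigma)-F(Y')\}\mid Y'\big]
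$$

has norm at most $CK$. By Gaussian concentration, $f(\sigma)-\mathrm Ef(\sigma)$ is sub-Gaussian with a constant depending only on $K$.

Adamczak (2015) proved that a centered vector with this concentration property satisfies

$$
\Pr\big(|\sigma^TH\sigma-\mathrm E\sigma^TH\sigma|>y\big)\le2\exp\{-c\min(y^2/\|H\|_F^2,\ y/\|H\|)\}
$$

for every matrix $H$. Since $\|\Lambda\|\le2K^2$, the average of the $\sigma_i^T\Lambda\sigma_i$ is within $\|\Lambda\|_F^2/10$ of its mean, except with probability $2e^{-cn\|\Lambda\|_F^2}$.

That mean is $(2/\pi)\sum_{j\ne k}\Lambda_{jk}\arcsin\Gamma_{jk}$. It increases by at least $(2/\pi)\|\Lambda\|_F^2$ from $\Gamma_0$ to $\Gamma_1$. As $|\Gamma_{jk}|\le1-K^{-2}$ for $j\ne k$, it changes by at most $C\|\Lambda\|_F\|\Gamma-\Gamma_1\|_F$ from $\Gamma_1$ to $\Gamma$. Reject when the average exceeds the midpoint of its means under $\Gamma_0$ and $\Gamma_1$. $\square$

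### 5.2. Rate of Contraction

Fix an ordering. We treat two settings together, writing $\theta$ for the unknown entries of $L$, $\nu$ for the number of unknown columns, and $\Theta$ for the restricted parameter set.

- **Gaussian likelihood with $\Pi_{\rm col}$.** The likelihood and the prior factorize over columns. The posterior of one column is thus its posterior in the model where all other columns are fixed at their true values. Take $\nu=1$ and $\rho(\theta,\theta')=\|\theta-\theta'\|$.
- **Rank-likelihood with $\Pi_{\rm sp}$.** Take $\nu=p$ and $\rho(\theta,\theta')=\|\Gamma-\Gamma'\|_F$.

**Lemma 5.2.** *Let $(\log n)/n\le\zeta\to0$. Suppose that each column of a lower triangular matrix $L^*$ has at most $Cn\zeta/\log n$ nonzero entries and is within squared distance $C\zeta$ of the corresponding column of $L_0$. In the rank setting, suppose also that $\|L^*-L_0\|\to0$. Then, for large $n$ and all $x\ge1$,*

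$$
\mathrm E_0\Pi\big(\rho^2(\theta,\theta_0)>Cx\nu\zeta\log n\mid\text{data}\big)\le C/x.
$$

*If every $\lambda_j$ in (2) is fixed at $(np)^{-2}$, the factor $\log n$ can be omitted.*

*Proof.* Both settings have the following properties on $\Theta$.

1. $\rho(\theta,\theta')\le C\|\theta-\theta'\|_F$.
2. For each $\theta$, some diagonal $D$ with entries in $[1/C,C]$ satisfies $\|D\theta-\theta_0\|_F\le C\rho(\theta,\theta_0)$.
3. For each $\theta_1$, there is a test of $\theta_0$ against $\{\rho(\theta,\theta_1)\le c\rho(\theta_1,\theta_0)\}$ with both errors at most $2e^{-cn\rho^2(\theta_1,\theta_0)}$.

In the Gaussian setting, properties 1 and 2 are immediate. Also $L_0^{-1}L=\mathbf I+ze_j^T$, with $\|z\|\le C$ and $1+z_j\ge c$, so the model is uniformly well conditioned. For two of its members, minus the log Hellinger affinity is then comparable to the divergence, and hence by (1) to the bounded quantity $\rho^2$. Thus $\rho$ is comparable to the Hellinger distance, and the Le Cam–Birgé tests give property 3 (Ghosal and van der Vaart, 2017, Appendix D).

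In the rank setting, the maps $L\mapsto\Omega\mapsto\Omega^{-1}\mapsto\Gamma$ are Lipschitz in Frobenius norm on $\Theta$, which gives property 1. Choose $D$ so that $(D\Omega D)^{-1}$ and $\Omega_0^{-1}$ have the same diagonal. Then

$$
p\ell(\Omega)\le\mathrm{KL}(\Omega_0,D\Omega D)\le C\rho^2(\theta,\theta_0),\tag{9}
$$

and (1) gives property 2. Property 3 is Lemma 5.1.

*Prior mass.* Let $\Pi_0$ be the unrestricted prior (2), and put $\eta=1/(np)$. Let $\mathcal B$ be the set on which each unknown entry is within $\eta$ of the corresponding entry of $L^*$. For large $n$, $\mathcal B\subset\Theta$, and the divergence of the data laws on $\mathcal B$ is at most $Cn\nu\zeta$.

The event $\lambda_j\in[\eta^2,2\eta^2]$ has probability at least $n^{-C}$. Given this event, an off-diagonal entry meets a zero target with probability at least $1-C\eta$. Each other target is met with probability at least $n^{-C}$. Hence $\Pi_0(\mathcal B)\ge e^{-Cn\nu\zeta}$. For $\mathcal A\subset\Theta$, Lemma 4.1 now gives

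$$
\mathrm E_0\Pi(\mathcal A\mid\text{data})\le\frac2x+\mathrm E_0\phi+e^{Cxn\nu\zeta}\int_{\mathcal A}\mathrm E_\theta(1-\phi)\,d\Pi_0.\tag{10}
$$

*Nearly sparse parameters.* Let $t^2=(\log n)/n$, and put $\Phi(u)=\sum\min(\theta_{kj}^2,u^2)$, summing over off-diagonal entries. Abbreviate $\rho(\theta,\theta_0)$ to $\rho$. For $y\ge\nu\zeta$, split the shell $\{C_1y\le\rho^2\le2C_1y\}$ into $\mathcal A_y$, where $\Phi(t)\le y$, and its remainder $\mathcal A_y'$.

A point of $\mathcal A_y$ has at most $y/t^2$ off-diagonal entries of modulus above $t$, and it has $\nu\le y/t^2$ diagonal entries. Round these to multiples of $t$ and set the others to zero. The squared error is at most $3y$, and there are at most $e^{Cny}$ possible results. Choose one point of $\mathcal A_y$ for each result and take the maximum of the tests in property 3. For large $C_1$, property 1 shows that this tests against all of $\mathcal A_y$ with errors at most $e^{-ny}$.

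*The remaining parameters.* The assumption on $L^*$ gives $\Phi(t)\le C\nu\zeta$ at $\theta_0$. By property 2, for $\alpha\ge1$,

$$
\Phi(\alpha t)\le C(\alpha^2\nu\zeta+C_1y)\qquad\text{on }\mathcal A_y'.\tag{11}
$$

Under $\Pi_0$, condition on the $\lambda_j$, and let $\tau_{kj}$ be the resulting scales in (2). The horseshoe tail bound gives

$$
\mu(u):=\mathrm E\{\Phi(u)\mid\lambda\}\asymp u\sum\min(\tau_{kj},u).
$$

Therefore $\mu(\alpha t)\ge c_1\alpha\mu(t)$ for an absolute constant $c_1$. Choose a large constant $\alpha$, and then require $y\ge C\nu\zeta$, so that the right side of (11) is at most $c_1\alpha y/4$.

If $\mu(t)\le y/2$, Chernoff's inequality bounds the conditional probability of $\Phi(t)>y$ by $e^{-y/(6t^2)}$. Otherwise (11) forces $\Phi(\alpha t)\le\mu(\alpha t)/2$, which has conditional probability at most $\exp\{-\mu(\alpha t)/(8\alpha^2t^2)\}\le e^{-cy/t^2}$. Thus

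$$
\Pi_0(\mathcal A_y')\le e^{-cny/\log n}.
$$

Sum over $y=2^iC_2x\nu\zeta\log n$, $i\ge0$, with $C_2$ large, and apply (10).

If $\lambda_j=\eta^2$, then $\mu(t)/t^2\le\nu/n$. Chernoff's inequality improves to $\Pi_0(\Phi(t)>y)\le(e/n)^{y/t^2}\le e^{-ny/2}$, so the sum can start at $C_2x\nu\zeta$. $\square$

**Theorem 5.3.** *Fix $d\ge3$ and $q\in(0,1)$.*

*(a) For the Gaussian likelihood, uniformly over $\Omega_0\in\mathcal G(d,q)$ and all orderings,*

$$
\mathrm E_0\Pi_{\rm col}(\ell>\varepsilon_n^2\log^5n\mid Y_1,\dots,Y_n)\to0.
$$

*(b) For the rank-likelihood, uniformly over $\Omega_0\in\mathcal G(d,q)$ and its regular orderings,*

$$
\mathrm E_0\Pi_{\rm sp}(\ell>\varepsilon_n^2\log^5n\mid\text{ranks})\to0.
$$

*(c) If $p\ge n$, there is a sequence $\Omega_0\in\mathcal G(d,q)$ such that, uniformly over its regular orderings,*

$$
\mathrm E_0\Pi_{\rm sp}\big(n^{-\gamma}\log^{-C}n\le\ell\le n^{-\gamma}\log^5n\mid\text{ranks}\big)\to1.
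$$

*Proof.* Put $\zeta=\varepsilon_n^2\log^2n$. If $p\le n^{1-\gamma}$, take $L^*=L_0$. Otherwise take $L^*=L^{(r)}$ with $r=\lceil\log n/\log(b/q^2)\rceil$, so that $b^r\le bn^{1-\gamma}$ and $q^{2r}\le n^{-\gamma}$. Lemma 3.1 verifies the hypotheses of Lemma 5.2.

In (a), the column error is bounded. Integrating the tail bound of Lemma 5.2 shows that its expected posterior mean square is at most $C\zeta\log^2n$. Average over columns, and use (1) and Markov's inequality. For (b), take $x=\log n$ and use (9).

For (c), take $t^2=1/(n\log^\beta n)$ with $\beta$ a large constant. Apply Theorem 3.2 with $(q^2/b)^r=t^2$, which is allowed because $p\ge n$ and $b^r=t^{-2(1-\gamma)}$. It gives

$$
W=pt^{2\gamma}r^{-K_0}\ge pn^{-\gamma}\log^{-C}n.
$$

The unrestricted prior $\Pi_0$ is sign-symmetric, so Lemma 4.2 yields

$$
\Pi_0(p\ell<W/32)\le\exp\{-cpn^{1-\gamma}(\log n)^{\beta(1-\gamma)-K_0}\}.
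$$

In (10), take $\phi=0$ and $x=\log n$. The factor before the integral is $\exp(Cpn^{1-\gamma}\log^3n)$, so it suffices to choose $\beta(1-\gamma)>K_0+3$. $\square$

Thus, after one random shuffle of the variables, the eigenvalue-restricted version of the posterior of Mulgrave and Ghosal (2018) is consistent at every well-conditioned bounded-degree truth, even for $p\gg n$. No sparsity of the Cholesky factor is needed.

The proof of (b) bounds $\|\Gamma-\Gamma_0\|_F$, and hence the error in the partial correlations. If the nonzero partial correlations exceed a fixed level in modulus, thresholding a posterior draw at half that level misclassifies $o(p)$ pairs with probability tending to one.

## 6. Posterior Consistency with Growing Degree

Rank-based estimators remain consistent when the degree grows like a small power of $n$ (Xue and Zou, 2012). Sign-symmetric Cholesky priors do not.

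**Theorem 6.1.** *Fix $q\in(0,1)$, let $n^{1+a}\le p\le n^{1/a}$, and let $d=d_n\ge3$.*

*(a) If $d\ge n^a$, there are $c>0$ and a sequence $\Omega_0\in\mathcal G(d,q)$ such that, for both likelihoods,*

$$
\sup_{\Pi\ \text{sign-symmetric}}\mathrm E_0\Pi(\ell\le c\mid\text{data})\to0.
$$

*(b) If $\log d=o(\log n)$, the sign-symmetric prior $\Pi_{\rm col}$ with $\lambda_j=(np)^{-2}$ is consistent in $\ell$ under the Gaussian likelihood, uniformly over $\mathcal G(d,q)$ and all orderings.*

*Proof.* For (a), fix $r\ge K_0(\{q\})$ so large that

$$
(1+a/2)/r<a,\qquad(1+a/2)(1+K_0r^{-1}\log r)<1+a.
$$

Put $b'=\lceil n^{(1+a/2)/r}\rceil$. For large $n$, we have $b'+1\le d$, and Theorem 3.2 applies with degree $b'+1$. It gives the hypothesis of Lemma 4.2 with $t^2\le n^{-1-a/2}$ and $W=pq^{2r}r^{-K_0}$. Since $W/p$ is a positive constant, (8) proves the claim.

For (b), choose integers $r\to\infty$ with $b^r\le\sqrt n$. Take $L^*=L^{(r)}$ and $\zeta=n^{-1/2}\log n+r^2q^{2r}$. The constants in Lemma 3.1(a) and Lemma 5.2 do not depend on $d$. Integrating the last assertion of Lemma 5.2 and averaging over columns bounds the expected posterior loss by $C\zeta\log(1/\zeta)$, which tends to zero. $\square$

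Since $a$ can be taken arbitrarily small, in this range of $p$ some sign-symmetric Cholesky prior is uniformly consistent under the Gaussian likelihood if and only if $d=n^{o(1)}$.

The results have three limits. First, the rates are determined only up to logarithms. Second, the upper bound for ranks uses fixed degree and the eigenvalue restriction, and for $\gamma\le1/2$ it omits up to a fraction $1/p$ of the orderings. That restriction breaks sign symmetry, which is why Theorem 5.3(c) was proved separately. Third, the lower bounds concern the posterior distribution at worst-case truths. They do not rule out faster rates for special graphs, such as a band in its natural order, or for point estimates obtained by further processing of the posterior.
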